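\documentclass[journal,10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\calH}{\mathcal H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Resilient Coverage via Voronoi Formations:\\ Stable Equilibria in a Square Tolerate\\ Polynomially Many Non-Cooperative Robots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Voronoi coverage, each robot chooses its position in response to its neighbors. Resilient consensus can protect the data that such a team shares, but a non-cooperative robot can also attack the team through its choice of position. We show that stable coverage formations withstand this attack with no detection, filtering, or extra communication. We consider the quadratic coverage cost on a square with a positive Lipschitz density. There are $N$ cooperative robots, and $F$ non-cooperative robots that report arbitrary positions in the square, the same to every neighbor. Suppose that no cooperative robot can lower the cost by a small move. If $N\ge C(F+1)^A$, then the cooperative robots alone achieve cost at most $C/N$, which is optimal up to a constant factor. Here $A$ and $C$ depend only on the density. We do not compute $A$, but for the uniform density we show that it is at least $2$: $O(\sqrt N)$ non-cooperative robots can hold the whole team in an arbitrarily small disc.
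\end{abstract}

\section{Introduction}
A large robot team that monitors a region must spread itself out using local information. The standard method assigns each robot its Voronoi cell and moves it toward the centroid of that cell~\cite{Lloyd,Cortes}. As teams grow, some members will stall, malfunction, or be compromised, and we would like to know what the others can still guarantee.

For consensus this question is well studied. One non-cooperative robot can steer linear consensus, while the W-MSR algorithm resists $F$ of them on a sufficiently robust graph~\cite{LeBlanc}. With coverage as a main motivation, Saulnier \emph{et al.} proved that the Voronoi communication graph supports W-MSR with $F=1$ and that its two-hop extension supports $F=2$~\cite{Saulnier}. Their results protect the values that robots exchange. The coverage controller, however, also reacts to the positions of the non-cooperative robots, which may try to fence in the team. Work on such behavior includes simulations with an immobilized robot~\cite{Imprecise}, the detection of antagonistic robots~\cite{Antagonists}, and games in which adversaries generate the density to be covered~\cite{Zheng}. For fully cooperative teams, there are cell size estimates for global minimizers~\cite{Gruber,Choksi}, convergence results for Lloyd's algorithm~\cite{EJR}, and constant-factor guarantees for local search with additional multi-robot moves~\cite{Sadeghi}. None of these bounds the damage that non-cooperative robots can do to an equilibrium of the standard controller.

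In this work, we give such a bound for a square environment with a positive Lipschitz density. Every stable formation of $N$ cooperative robots is within a constant factor of optimal, even when $N^c$ other robots are placed adversarially. Here $c>0$ depends only on the density. The cooperative robots do not need to know $N$, $F$, or which of their neighbors to distrust. We also show that, for the uniform density, the guarantee fails with $O(\sqrt N)$ non-cooperative robots. These are statements about formations that have come to rest. They allow any earlier behavior by the adversary, but they do not describe transients.

\section{Background}
Let $\Omega=[0,1]^2$ and let $\phi:\Omega\to(0,\infty)$ be Lipschitz. The coverage cost of a finite set $P\subset\Omega$ is
\[
\calH(P)=\int_\Omega \dist(x,P)^2\phi(x)\,dx .
\]
A \emph{formation} $P$ consists of $N\ge1$ cooperative robots, with position set $P_c$, and $F\ge0$ non-cooperative robots. A non-cooperative robot may occupy, or merely report, any point of $\Omega$. As in~\cite{Saulnier}, it gives the same report to all of its neighbors. The cooperative robots cannot tell the two kinds apart, so they descend $\calH(P)$. Only they can be trusted to sense, so we measure performance by $\calH(P_c)$.

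Let $V_i\subset\Omega$ be the Voronoi cell of the robot at $p_i$, computed from all of $P$. We write $D_i$ for its diameter and $\bar p_i$ for its unweighted centroid. Area is denoted by $|\cdot|$, and $B(x,r)$ is an open disc.

\begin{definition}[Stable]
A formation is \emph{stable} if each cooperative position $p_i$ is a local minimizer of $\calH(P)$ over $\Omega$ when all other positions are held fixed.
\end{definition}

Every joint local minimum in the cooperative positions is stable in this sense. Hence so is every asymptotically stable equilibrium of a descent law such as Lloyd's algorithm. Some stability assumption is necessary: robots spaced evenly along a midline of $\Omega$ can sit at their centroids while covering it poorly.

The main proof uses only two consequences of stability. Each robot can check them from its own cell.

\begin{definition}[Settled]
A formation is \emph{$(\alpha,L)$-settled} if no cooperative robot shares its position with another robot, and every cooperative robot satisfies
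\[
B(p_i,\alpha D_i)\subset V_i,\qquad |\bar p_i-p_i|\le LD_i^2 .
\]
\end{definition}

Nothing is assumed about the cells of non-cooperative robots.

\section{Resilient Coverage for Voronoi Formations}
We first show that stable formations are settled. We then show that this local property gives a global guarantee in the presence of non-cooperative robots.

\begin{theorem}\label{thm:local}
Every stable formation is $(\alpha,L)$-settled, where $\alpha,L>0$ depend only on positive upper and lower bounds for $\phi$ and on a bound for its Lipschitz constant.
\end{theorem}

\begin{IEEEproof}
Hidden constants in this proof depend only on those bounds. Put a cooperative robot at the origin, with cell $V$ of diameter $D$. We may assume there are other robots, since otherwise $V=\Omega$ and the robot is at its weighted centroid. Let $g(x)$ be the squared distance to the nearest other robot. The origin is a local maximizer of
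\[
W(p)=\int_\Omega\big(g(x)-|x-p|^2\big)_+\phi(x)\,dx .
\]
This function vanishes at the other robots and is positive elsewhere in $\Omega$, so the position is not shared.

Put $\psi=g-|x|^2$ and $\tau=2\epsilon\, v\cdot x-\epsilon^2$ for a unit vector $v$. Then $W(\epsilon v)=\int(\psi+\tau)_+\phi$, and
\begin{equation}\label{eq:rem}
(\psi+\tau)_+-\psi_+-\tau\mathbf 1_V\ge0 .
\end{equation}
Moving toward the $\phi$-weighted centroid of $V$ therefore increases $W$, unless that centroid is the origin. Hence $\int_Vx\phi=0$. This gives $|\bar p|\le \mathrm{Lip}(\phi)D^2/\min\phi$.

Let $e$ be an edge of $V$ not contained in $\partial\Omega$, on a line at distance $a_e$ from the origin. Across $e$ the function $\psi$ has slope $4a_e$. The left side of \eqref{eq:rem} thus contributes $\epsilon^2(2a_e)^{-1}\int_e(v\cdot x)^2\phi$ to leading order near $e$. By local maximality, these terms sum to at most $\epsilon^2\int_V\phi$. Adding the inequalities for two orthogonal directions gives
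\begin{equation}\label{eq:second}
\sum_e a_e^{-1}\int_e|x|^2\lesssim|V| .
\end{equation}

Let $b$ be the minimum width of $V$. The distance from the weighted centroid to any supporting line is at least a fixed fraction of the width in that direction. So $B(0,cb)\subset V$, and it remains to show $b\gtrsim D$.

Suppose $b/D$ is small. Choose axes so that $V\subset\{|x_2|\le b\}$. The projection of $V$ on the first axis contains $[-4cD,4cD]$ for a constant $c>0$. Over $[cD,2cD]$, convexity shows that the upper and lower boundaries have slopes $O(b/D)$, so their edges have $a_e\lesssim b$. These two arcs cannot both contain a segment of $\partial\Omega$. If they did, two opposite sides of $\Omega$ would pass within $O(b)$ of the origin. Applying \eqref{eq:second} to an arc with no such segment gives $D^3/b\lesssim bD$, as required.
\end{IEEEproof}

Our main result is the following.

\begin{theorem}\label{thm:main}
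For all $\alpha,L>0$ there are constants $A,C$ such that every $(\alpha,L)$-settled formation in $\Omega$ with $N\ge C(F+1)^A$ satisfies
\[
\int_\Omega\dist(x,P_c)^2\,dx\le\frac CN,
\qquad
\max_{x\in\Omega}\dist(x,P_c)\le C\left(\frac{(F+1)^A}{N}\right)^{3/8}.
\]
\end{theorem}

The proof is given in the Appendix. We read the centroid conditions as a balance of forces, with a stress proportional to the squared cell size. After a quasiconformal change of coordinates, this stress is described by a function that is holomorphic away from the non-cooperative robots. The main difficulty is that these robots need not have small cells. Some of them can shield a large cell, others can shield the shield, and so on. Losing a constant factor for each robot would allow only $F=O(\log N)$. Lemma~\ref{lem:cage} controls all such nested arrangements with a polynomial loss.

\begin{corollary}
For each positive Lipschitz $\phi$ there are $c,C>0$ such that every stable formation with $F\le N^c$ satisfies
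\[
\calH(P_c)\le C\min_{|P'|=N}\calH(P').
\]
\end{corollary}

\begin{IEEEproof}
Any $N$ discs of radius $(2\pi N)^{-1/2}$ cover at most half of $\Omega$, so the minimum is at least $\min\phi/(4\pi N)$. With $c=1/(2A)$, Theorems~\ref{thm:local} and~\ref{thm:main} apply for all large $N$. Enlarging $C$ covers the remaining values.
\end{IEEEproof}

\section{Examples}
We give two examples. The first limits how far Theorem~\ref{thm:main} can be improved. The second combines it with resilient consensus.

\subsection{Hexagonal Cage}
\begin{theorem}\label{thm:cage}
Let $\phi=1$. For every $N$ there is a formation with $F=O(\sqrt N)$, contained in an arbitrarily small disc, that is a strict joint local minimum of $\calH$ in the cooperative positions and has $\calH(P_c)\ge1/7$.
\end{theorem}

\begin{IEEEproof}
Take a triangular lattice of small spacing. Place the cooperative robots at $N$ lattice points nearest the center of $\Omega$. Place non-cooperative robots at their $O(\sqrt N)$ unoccupied lattice neighbors. As the spacing tends to zero, $\calH(P_c)\to1/6$.

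The cooperative cells are regular hexagons, and exactly three cells meet at each of their vertices. The formation is therefore a critical point near which $\calH$ is smooth in the cooperative positions. Rescale the spacing to $1$. Let $v$ be a displacement of the cooperative robots, extended by zero to the lattice. The second-order term of $\calH$ has the standard form (cf.~\cite{DFG})
\[
\sum_i|V_i||v_i|^2-\sum_{\{i,j\}}\int_{V_i\cap V_j}\big((x-p_i)\cdot v_i-(x-p_j)\cdot v_j\big)^2 .
\]
The hexagons have area $\sqrt3/2$ and side $1/\sqrt3$. With $n_{ij}=p_j-p_i$, the expression becomes
\[
\frac1{36\sqrt3}\sum_{\{i,j\}}\Big(10\big((v_i-v_j)\cdot n_{ij}\big)^2-|v_i-v_j|^2\Big),
\]
summed over lattice edges. Interpolate $v$ linearly on the lattice triangles, and let $S$ be the symmetric part of $\nabla v$. Over the edges of one triangle, the terms in parentheses sum to at least $\frac{15}2|S|^2-\frac32|\nabla v|^2$. Korn's inequality for compactly supported fields, $\int|\nabla v|^2\le2\int|S|^2$, shows that the total is positive when $v\neq0$.
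\end{IEEEproof}

For the uniform density, then, the exponent in Theorem~\ref{thm:main} cannot be less than $2$.

\subsection{Coverage with an Estimated Density}
Suppose robot $i$ uses its own density $\phi_i=\sum_ka_{ik}\phi^{(k)}$, as in adaptive coverage~\cite{Schwager}. Assume there are finitely many basis functions, each positive and Lipschitz, and that the initial cooperative coefficients lie in a fixed compact interval in $(0,\infty)$. Let the robots run W-MSR with parameter $F$ on each coefficient.

On any communication graph, the cooperative coefficients stay in that interval~\cite{LeBlanc}. The proof of Theorem~\ref{thm:local} treats one robot at a time. So whenever each cooperative robot is at a local minimum for its own density, the formation is settled with uniform constants, and Theorem~\ref{thm:main} applies if $N\ge C(F+1)^A$. The estimates do not have to agree for this to hold.

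\section{Conclusions}
We have shown that stable Voronoi formations in a square with a positive Lipschitz density remain within a constant factor of optimal against $N^c$ non-cooperative robots. For the uniform density, $O(\sqrt N)$ such robots can confine the whole team. The tolerance is thus polynomial in the team size, but we have not determined its exponent, and our constants are not suited to numerical design.

Other open questions concern general environments, three dimensions, and adversaries that move too quickly for the team to settle. Robots that report different positions to different neighbors are also outside our model.

\appendix[Proof of Theorem~\ref{thm:main}]
Constants, including those hidden by $\lesssim$, $\approx$ and $O(\cdot)$, depend only on $\alpha$ and $L$. Put $\bar F=F+1$.

Reflect the formation repeatedly across the sides of $\Omega$. This gives a periodic formation in the plane whose cells are reflections of the original ones. Coincident non-cooperative robots are treated as one. Define
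\[
f(x)=\dist(x,P)^2,\qquad h(x)=\text{distance from $x$ to its second nearest cooperative robot}.
\]
The function $h$ is $1$-Lipschitz, has a positive minimum, and bounds $\dist(\cdot,P_c)$ from above. The discs $B(p,h(p)/2)$ about cooperative robots are disjoint, and they lie in $\Omega$ when $p\in\Omega$.

If $p_i$ is cooperative, its nearest other robot is at distance between $2\alpha D_i$ and $2D_i$. So $h\approx D_i$ on $V_i$, provided that no non-cooperative robot is within $2D_i$ of $p_i$.

\subsection{Cell sizes away from non-cooperative robots}

\begin{lemma}\label{lem:mono}
There are constants $\Lambda\geq 2$ and $r_0,\gamma\in(0,1/2)$ with the following property. Suppose there is a robot at the origin and a cooperative robot at distance $r>0$ from it. Let $R\le r_0$, and suppose no non-cooperative robot lies in $\{r/\Lambda<|x|<R\}$. Then:
\begin{enumerate}
\item[(a)] $f(x)\lesssim r^{2\gamma}|x|^{2-2\gamma}$ for $r\le|x|\le R/\Lambda$;
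\item[(b)] if $B(0,R)$ contains no non-cooperative robot, then $\int_{B(0,2t)}f\lesssim\int_{B(0,t)}f$ for $\Lambda r\le t\le R/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We may assume $R\ge\Lambda r$. Consider the convex function
\[
u(x)=|x|^2-f(x)=\max_{p\in P}\,(2x\cdot p-|p|^2),\qquad 0\le u\le|x|^2 .
\]
If $x$ is in the cell $V_p$ of $p$, then $|p|\le2|x|$. So a cell meeting $B(0,R/2)$ is either \emph{inner}, meaning $|p|\le r/\Lambda$, or is cooperative with $p\ne0$. In the second case its diameter is at most $|p|/(2\alpha)$, so $|x|\approx|p|$ on it.

\emph{Step 1: sublevel sets of $u$.} The convex set $S=\{u\le r^2\}$ contains $B(0,r)$ and has the given cooperative robot on its boundary. At a boundary point $x\in V_p$, it has a supporting line at distance $(r^2+|p|^2)/(2|p|)$ from the origin. For both kinds of cell, this distance is $\gtrsim|x|$ as long as $|x|<\Lambda r/2$. In that range, the logarithm of the radius of $\partial S$ has bounded derivative in the polar angle. Thus $S\subset B(0,C_1r)$ with $C_1=C_1(\alpha)$, provided $\Lambda>2C_1$.

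Convexity gives $u(x)\ge r|x|/C_1$ for $|x|\ge C_1r$, whereas $u(x)\le2r|x|/\Lambda$ on inner cells. So all inner cells lie in $B(0,C_1r)$. For $C_1r\le|x|<R/2$ we then have $x\cdot\nabla u=u+|p|^2\gtrsim|x|^2$, and hence $u\approx|x|^2$. For a suitable $t_1\approx R^2$, it follows that
\[
\{u<t\}\subset B(0,C\sqrt t)\subset B(0,R/2)\qquad(r^2\le t\le t_1).
\]

\emph{Step 2: a monotonicity formula.} For $t$ in this range put
\[
M(t)=\int\big[(t-u)_+-(t-|x|^2)_+\big]\,dx .
\]
Then $M'(t)=|\{u<t\}|-\pi t\ge0$, and
\begin{equation}\label{eq:M}
\int_{B(0,\sqrt t)}f\le M(t)\le\int_{B(0,C\sqrt t)}f .
\end{equation}
On $V_p$ we have $x\cdot\nabla u=2u-2p\cdot(x-p)$. Integrating the divergence of $(t-u)_+x$ over the plane gives
\begin{equation}\label{eq:id}
2M-tM'=-\sum_p\int_{V_p\cap\{u<t\}}p\cdot(x-p)\,dx .
\end{equation}
Non-cooperative cells in this sum are inner, and together contribute $O(r^4)$. For a cooperative cell with centroid $\bar p$ and diameter $D$, define
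\[
\sigma_p(t)=-\int_{V_p\cap\{u<t\}}p\cdot(x-\bar p)\,dx .
\]
On $V_p$, the function $u$ equals $2p\cdot(x-\bar p)$ plus a constant, and $p\cdot(x-\bar p)$ has mean zero. Therefore $\sigma_p\ge0$, $\sigma_p$ vanishes outside $u(V_p)$, and
\begin{equation}\label{eq:var}
\int\sigma_p(t)\,dt=2\int_{V_p}\big(p\cdot(x-\bar p)\big)^2dx\gtrsim|p|^2D^4 .
\end{equation}

Replacing the term of $p$ in \eqref{eq:id} by $\sigma_p$ makes an error of at most $L|p|D^2|V_p\cap\{u<t\}|$. If this is nonzero, the convex set $V_p\cap\{u<t\}$ contains a point of $V_p$ minimizing $x\cdot p$. That point is at least $\alpha D$ from $p$, so the mean of $f$ on the set is $\gtrsim D^2$. The total error is therefore
\[
\lesssim\sqrt t\int_{\{u<t\}}f\lesssim r_0(M+tM').
\]
For the last step, note that $f\lesssim t$ on $\{u<t\}\setminus B(0,\sqrt t)$, a set of area $M'$. Given $\gamma$, we may thus choose $r_0$ so that
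\begin{equation}\label{eq:ode}
tM'+\sum_p\sigma_p\le(2+\gamma)M+Cr^4 .
\end{equation}
In case (b) the last term is absent. Then $M/t^3$ is nonincreasing, and \eqref{eq:M} proves (b) for large $\Lambda$.

\emph{Step 3: decay.} Multiply \eqref{eq:ode} by $t^{2\gamma-3}$ and integrate over $[r^2,t_1]$. With $Z=t_1^{2\gamma-2}M(t_1)$, we obtain
\[
Z+\sum_p\int t^{2\gamma-3}\sigma_p\,dt\le Cr^{4\gamma}+3\gamma\int t^{2\gamma-3}M\,dt .
\]
Let $I$ be the integral of $f|x|^{4\gamma-4}$ over $C_2r\le|x|\le\sqrt{t_1}/C_2$, with $C_2$ large. By \eqref{eq:var}, the sum on the left is $\gtrsim I$. The integral on the right is $\lesssim r^{4\gamma}+I+Z$. To see this, use \eqref{eq:M} and Fubini's theorem for $t$ below a small multiple of $t_1$, and use $M(t)\le M(t_1)$ for the remaining $t$.

These constants are uniform in $\gamma\in(0,1/2)$, so a small $\gamma$ gives $I\lesssim r^{4\gamma}$. Since $f\ge f(x)/4$ on $B(x,\sqrt{f(x)}/2)$, we get $f(x)^2|x|^{4\gamma-4}\lesssim r^{4\gamma}$ for $2C_2r\le|x|\le R/\Lambda$. For smaller $|x|$, (a) follows from $f\le|x|^2$.
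\end{IEEEproof}

Let $\calA$ consist of the non-cooperative positions together with a grid $j^{-1}\mathbb Z^2$, where $j=\lceil1/r_0\rceil$. We call these points \emph{marked} and put $d(x)=\dist(x,\calA)$. The grid serves only to ensure $d\le r_0$. Each unit square contains $O(\bar F)$ marked points.

For a suitable constant $c>0$, we have the growth bound
\begin{equation}\label{eq:growth}
h(y)\lesssim h(x)+h(x)^\gamma|x-y|^{1-\gamma}\qquad\text{if }|x-y|\le c\,d(x).
\end{equation}
This is immediate if $|x-y|\lesssim h(x)$. Otherwise, apply Lemma~\ref{lem:mono}(a) at the cooperative robot nearest $x$, with $r\le2h(x)$ and $R=d(x)/2$. It bounds $f$ on the cell containing $y$. This bounds the diameter of that cell, and hence $h(y)$.

\begin{lemma}\label{lem:count}
For $J\ge2$, at most $O(\bar F^2J^3)$ cooperative robots $p\in\Omega$ satisfy $d(p)\le Jh(p)$.
\end{lemma}

\begin{IEEEproof}
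Assign each such $p$ to a nearest marked point $q\in\Omega$. Fix one of the $O(\bar F)$ choices of $q$, and let $o$ be a robot nearest $q$. Then $|p-o|\le2d(p)\le2\min(r_0,Jh(p))$. Since the discs $B(p,h(p)/2)$ are disjoint, each dyadic annulus about $o$ contains $O(J^2)$ of these robots.

Set aside the annuli whose radius is within a large constant factor of $r_0$, or of the distance from $o$ to a non-cooperative robot in $B(o,r_0)$. There are $O(\bar F)$ of them. The other annuli of radius below $r_0$ form $O(\bar F)$ consecutive runs. In one run, let $r$ be the least distance from $o$ to a cooperative robot of that run. Lemma~\ref{lem:mono}(a) gives $h(p)\lesssim r^\gamma|p-o|^{1-\gamma}$ for robots in the run with $|p-o|\ge Cr$. The robots being counted therefore have $|p-o|\lesssim J^{1/\gamma}r$. They occupy $O(\log J)$ annuli of each run, which proves the bound.
\end{IEEEproof}

\subsection{The balance of forces}
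We identify the plane with $\mathbb C$. The next construction is modeled on the Airy stress function of planar elasticity.

\begin{lemma}\label{lem:form}
There are constants $k<1/2$ and $J_0$, and a smooth form $\omega=a\,\dd z+b\,\dd\bar z$ on $\mathbb C$, such that
\[
\re a\approx|a|\approx h^2,\qquad|b|\le k|a|,
\]
and $|\dd\omega|\lesssim h^2$ outside the closed set $E_0=\{d\le J_0h\}$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: one cell.} Consider a cooperative cell $V$ with robot $p$ and diameter $D$. Put $y=z-p$ and $\xi=\bar p-p$. Green's formula gives
\[
\oint_{\partial V}(|y|^2-\xi\bar y)\,\dd y=2i\int_V(y-\xi)=0 .
\]
So this form has a primitive $\Phi$ on $\partial V$. Because $V$ is convex and contains $B(p,\alpha D)$, the primitive is $O(D^2)$-Lipschitz. Extend it to $V$ with a Lipschitz constant of the same order, and set
\[
\omega_0=\dd\Phi+\xi\bar y\,\dd y=a_0\,\dd z+b_0\,\dd\bar z .
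\]
Then $|\omega_0|+|\dd\omega_0|\lesssim D^2$ in $V$. The tangential trace of $\omega_0$ is $f\,\dd z$, so $\dd\omega_0$ has no singular part between cooperative cells.

Integration by parts gives $\int_V\partial\Phi=\frac1{2i}\oint\bar y\,\dd\Phi$ and $\int_V\bar\partial\Phi=-\frac1{2i}\oint y\,\dd\Phi$. Hence
\begin{equation}\label{eq:cell}
\int_Va_0=2\int_V|y|^2+O(D^5),\qquad\int_Vb_0=-\int_Vy^2+O(D^5).
\end{equation}
The integral of $y^2$ over $B(p,\alpha D)$ is zero. It follows that
\begin{equation}\label{eq:gap}
\Big|\int_Vy^2\Big|\le(1-c_1)\int_V|y|^2,\qquad c_1=c_1(\alpha)>0 .
\end{equation}

\emph{Step 2: an averaging radius.} We will choose a small $\delta$, then a large integer $n$, then a large $J_0$. Until they are fixed, hidden constants do not depend on them. Let $R_n(x)$ be the distance from $x$ to its $n$th nearest cooperative robot, and let $x$ belong to the open set $\mathcal O=\{d>J_0h/2\}$.

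By \eqref{eq:growth}, $B(x,2\tau h(x))$ contains $\gtrsim\tau^{2\gamma}$ cooperative robots when $1\ll\tau\ll J_0$. Thus $h(x)\le R_n(x)\le C(n)h(x)$. For $x',x''\in B(x,2R_n(x))$, \eqref{eq:growth} also gives
\[
h(x')/R_n(x)\lesssim\big(h(x'')/R_n(x)\big)^\gamma .
\]
Taking $x'=x$ shows that $h$ is comparable to $h(x)$ on this disc, with constants depending on $n$. By packing, one of the $n$ nearest robots has $h\lesssim R_n(x)/\sqrt n$. Taking it as $x''$ shows that $h\le\delta^2R_n(x)$ on the disc when $n$ is large.

Put $s=\delta R_n$, which is $\delta$-Lipschitz. The cells meeting $B(x,s(x))$ are cooperative and have diameters $D_i\lesssim\delta s(x)$. For large $J_0$ they also have $D_i\le\delta$. Lemma~\ref{lem:mono}(b), applied at the robot nearest $x$, shows that these cells satisfy
\begin{equation}\label{eq:double}
\sum D_i^4\lesssim\int_{B(x,2s(x))}f\lesssim\int_{B(x,s(x)/2)}f .
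\end{equation}

\emph{Step 3: averaging.} Let $\eta$ be a fixed smooth probability density supported in the closed unit disc and positive in its interior. The maps $S_v(x)=x+s(x)v$, for $|v|\le1$, are bi-Lipschitz. On $\mathcal O$ define
\[
\omega_1=\int S_v^*\omega_0\;\eta(v)\,dv=a_1\,\dd z+b_1\,\dd\bar z,
\qquad
\tilde f(x)=\sum_i\frac{\eta\big((p_i-x)/s(x)\big)}{s(x)^2}\int_{V_i}f .
\]
Replace the derivative of $S_v$ by the identity, and replace the kernel on each cell by its value at the robot. By \eqref{eq:double}, each change costs $O(\delta\tilde f)$. Then \eqref{eq:cell} and \eqref{eq:gap} give, almost everywhere,
\[
a_1=(2+O(\delta))\tilde f,\qquad|b_1|\le(1-c_1+O(\delta))\tilde f .
\]
Fix $\delta$ so that $|b_1|\le k\re a_1$ with $k<1/2$, and then fix $n$ and $J_0$. Now $\tilde f\approx h^2$. Pullback commutes with $\dd$ in the sense of distributions, so $|\dd\omega_1|\lesssim h^2$ on $\mathcal O$.

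Set $\omega_1=h^2\,\dd z$ outside $\mathcal O$, and convolve at a fixed radius much smaller than $\min h$. The inequality $|b|\le k\re a$ is preserved by averaging, and the resulting form has the stated properties.
\end{IEEEproof}

\subsection{A change of coordinates}
Let $\mu=b/a$. By the measurable Riemann mapping theorem~\cite{AIM}, there is a smooth quasiconformal diffeomorphism $\Psi$ of $\mathbb C$ that fixes $0$ and $1$ and satisfies $\bar\partial\Psi=\mu\,\partial\Psi$. Both $\Psi$ and $\zeta=\Psi^{-1}$ are $K$-quasiconformal, where
\[
K=\frac{1+k}{1-k}<3 .
\]
Squares below are closed and axis-parallel. A square $Q$ has side $\ell(Q)$, its concentric dilate is $tQ$, and $\rho(Q)=\diam\zeta(Q)$. We use three known facts, with constants depending only on $K$.
\begin{enumerate}
\item[(Q1)] $\zeta$ and $\Psi$ are quasisymmetric. For $Q'\subset Q$ and $t=\ell(Q')/\ell(Q)$, we have $t^K\lesssim\rho(Q')/\rho(Q)\lesssim t^{1/K}$~\cite[Ch.~3]{AIM}.
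\item[(Q2)] For $\beta\in\{-1,1,3\}$, the mean of $|\partial\zeta|^\beta$ on $Q$ is $\lesssim(\rho(Q)/\ell(Q))^\beta$. This is Astala's theorem, whose full range is $-2/(K-1)<\beta<2K/(K-1)$~\cite{Astala},~\cite[Ch.~13]{AIM}.
\item[(Q3)] A continuous branch of $\arg\partial\zeta$ has bounded BMO norm on $\mathbb C$~\cite{Hamilton,AIPS}.
\end{enumerate}
The strict inequality $K<3$ is what permits $\beta=3$ and $\beta=-1$.

Put $E=\Psi(E_0)$. Let $n(Q)$ be the number of points of $\Psi(\calA)$ in $\Lambda_1Q$. Using (Q1), fix $\Lambda_1\ge20$ so that, whenever $n(Q)=0$, we have $d\ge\rho(Q)$ on $\zeta(10Q)$ and \eqref{eq:growth} applies to every pair of points there.

Fix a constant $\ell_*\ge2\diam\Psi(\Omega)$. Fix a disc $\calD$ of constant radius that contains $\Lambda_1Q$ whenever $Q$ meets $\Psi(\Omega)$ and $\ell(Q)\le4\ell_*$. From now on we consider only squares with $\Lambda_1Q\subset\calD$. They all have $n(Q)\lesssim\bar F$.

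In the new coordinate $w$, we have $\zeta^*\omega=G\,\dd w$, where
\[
G=\big[((1-|\mu|^2)a)\circ\zeta\big]\,\partial\zeta .
\]
This function is smooth and never zero. Lemma~\ref{lem:form} gives $|\bar\partial\log G|\lesssim|\partial\zeta|$ outside $E$. By (Q2), $\mathbf 1_{\calD\setminus E}\,\bar\partial\log G$ is bounded in $L^3$, so its Cauchy transform is continuous and bounded. Subtract that transform from $\log G$. We obtain a continuous function $T$, holomorphic on $\calD\setminus E$, with
\begin{equation}\label{eq:T}
T=2\log(h\circ\zeta)+\log\partial\zeta+O(1).
\end{equation}

Let $U=\re T$, let $U_Q$ be its median on $Q$, and define
\[
X(Q)=\log\frac{\rho(Q)^3}{\ell(Q)}-U_Q .
\]
Informally, $e^{X(Q)}$ counts the cells of typical size that fit in $\zeta(Q)$. We have $U\le U_Q$ on half of $Q$. By (Q2), $|\partial\zeta|\gtrsim\rho(Q)/\ell(Q)$ on three quarters of $Q$. So \eqref{eq:T} gives
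\begin{equation}\label{eq:point}
\min_{\zeta(Q)}h\lesssim\rho(Q)e^{-X(Q)/2}.
\end{equation}
For a fixed formation, smoothness of $\zeta$ and continuity of $T$ show that $X(Q)\to-\infty$ uniformly as $\ell(Q)\to0$.

\subsection{Squares that meet little of $E$}
Let $\ct(S)$ be the infimum of $\sum r_j^{2/3}$ over covers of $S$ by discs of radii $r_j$. Put
\[
\kappa_t(Q)=\ct(E\cap tQ)/\ell(Q)^{2/3},
\]
and note that $\kappa_{10}(Q)\le4$. The next lemma adapts the classical cutoff argument for removable singularities.

\begin{lemma}\label{lem:thin}
There is $\delta_0>0$ with the following property. If $\kappa_4(Q)\le\kappa$ and $0<\kappa\le\delta_0$, then there is a holomorphic function $T_Q$ on $3Q$ with $|\re T_Q-U_Q|\lesssim1$. It satisfies $|T-T_Q|\lesssim\kappa^{1/2}$ outside a subset of $3Q$ of area $O(\kappa^{1/4}\ell(Q)^2)$. If $E\cap4Q=\emptyset$, we may take $T_Q=T$.
\end{lemma}

\begin{IEEEproof}
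Rescale so that $\ell(Q)=1$, and let $v$ be the mean of $\im T$ on $4Q$. By (Q3), \eqref{eq:T} and the John--Nirenberg inequality, there is a constant $\epsilon>0$ such that
\[
g=e^{i\epsilon(T-iv)}\quad\text{satisfies}\quad\int_{4Q}\big(|g|^8+|g|^{-8}\big)\lesssim1 .
\]
This bound does not involve $U$, which is uncontrolled near $E$.

Cover $E\cap4Q$ by finitely many discs with $\sum r_j^{2/3}\le2\kappa$. Choose a Lipschitz cutoff $\chi$, with values in $[0,1]$, that is $0$ on these discs and $1$ outside their doubles, with $\int|\nabla\chi|^{4/3}\lesssim\kappa$. Let $q$ be the Cauchy transform of $\mathbf 1_{4Q}\,g\,\bar\partial\chi$. The H\"older and Calder\'on--Zygmund inequalities give
\begin{equation}\label{eq:q}
\|q\|_{W^{1,8/7}(4Q)}\lesssim\kappa^{3/4}.
\end{equation}
The function $g_0=\chi g-q$ is holomorphic inside $4Q$, and $\|g-g_0\|_{L^1(4Q)}\lesssim\kappa^{3/4}$.

For small $\delta_0$ we have $|g_0|\approx1$ on $\frac72Q$. The upper bound follows from the $L^1$ bound. If the lower bound failed along a sequence with $\kappa\to0$, a subsequence would converge to a holomorphic function with a zero. By Fatou's lemma, the reciprocal of that function would be in $L^8$, which is impossible. Thus $\log g_0$ has bounded derivative on $3Q$.

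Consider the horizontal and vertical segments crossing $3Q$. By \eqref{eq:q} and Fubini's theorem, all but a set of measure $O(\kappa^{1/4})$ of them avoid the doubled discs and have $\sup|q|\le\kappa^{1/2}$. Their union is connected, and $g/g_0=1+O(\kappa^{1/2})$ on it. For a suitable branch, $T_Q=iv+(\log g_0)/(i\epsilon)$ is therefore within $O(\kappa^{1/2})$ of $T$ on this union. The union covers more than half of $Q$, which gives the comparison with $U_Q$. If $E$ misses $4Q$, take $\chi=1$.
\end{IEEEproof}

Call $Q$ \emph{thin} if $\kappa_4(Q)\le\delta_0$. We take $\delta_0$ small enough that the exceptional area in Lemma~\ref{lem:thin} is at most $\ell(Q)^2/100$. For thin $Q$, it follows that
\begin{equation}\label{eq:step}
|U_{Q'}-U_Q|+|X(Q')-X(Q)|\lesssim1\quad\text{if }Q'\subset3Q\text{ and }\ell(Q')\ge\ell(Q)/2 .
\end{equation}

\subsection{Nested arrangements of non-cooperative robots}
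The next lemma is the source of the polynomial dependence on $F$. It assumes that $E$ is small in $4Q$ and bounds it in the larger square $10Q$.

\begin{lemma}\label{lem:cage}
There are constants $C_0,\lambda,\theta>0$ such that every thin square satisfies
\[
\kappa_{10}(Q)\le Y(Q):=C_0\big(1+n(Q)\big)^\lambda e^{-\theta X(Q)} .
\]
\end{lemma}

\begin{IEEEproof}
First suppose $n(Q)=0$ and $X(Q)\ge0$. By \eqref{eq:point} and \eqref{eq:growth}, $h\lesssim\rho(Q)e^{-\gamma X(Q)/2}$ on $\zeta(10Q)$, while $d\ge\rho(Q)$ there. So $E\cap10Q=\emptyset$ once $X(Q)$ exceeds a constant $X_0\ge0$. Set $C_0=4e^{X_0}$. For any $\theta\le1$, the claim now holds whenever $n(Q)=0$. It also holds whenever $X(Q)\le0$, and hence for all sufficiently small squares.

We will choose a large even integer $m$, set $\theta=m^{-2}$, and then choose $\lambda$. We argue by induction on scale. Let $Q$ be thin with side $\ell$, and assume the claim for side $\ell/m$. We may suppose $n(Q)\ge1$ and $Y(Q)<4$.

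Divide $10Q$ into $100m^2$ \emph{tiles} of side $\ell/m$. Every tile $Q'$ has $\Lambda_1Q'\subset\Lambda_1Q$. If two tiles each have $n(Q')>n(Q)/2$, their $\Lambda_1$-dilates meet. So all such tiles lie in one rectangular block $\mathcal B$ of $O(1)$ tiles. Outside $\mathcal B$,
\[
1+n(Q')\le\tfrac23\big(1+n(Q)\big).
\]

\emph{A starting tile.} Cover $E\cap4Q$ by discs with $\sum(r_j/\ell)^{2/3}\le2\delta_0$. The discs with $r_j\ge\ell/m$ meet $4Q'$ for $O(\delta_0m^2)$ tiles $Q'$ in total. Each smaller disc does so for $O(1)$ tiles, so these discs prevent at most $O(m^{2/3})$ further tiles in $Q$ from being thin. For small $\delta_0$ and large $m$, at least three quarters of the $m^2$ tiles in $Q$ are therefore thin.

At most $m^2/50$ tiles are half covered by the exceptional set of Lemma~\ref{lem:thin}. So some thin tile $Q_0\subset Q$ outside $\mathcal B$ has $U_{Q_0}=U_Q+O(1)$. By (Q1), $X(Q_0)\ge X(Q)-O(\log m)$.

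\emph{Propagation.} Call a tile \emph{reached} if a path of edge-adjacent thin tiles joins it to $Q_0$. By \eqref{eq:step}, a reached tile has $X(Q')\ge X(Q)-O(m^2)$. Since $\theta=m^{-2}$,
\[
Y(Q')\le C_3Y(Q),\qquad\text{and}\qquad Y(Q')\le C_3(2/3)^\lambda Y(Q)\ \text{ outside }\mathcal B,
\]
where $C_3$ does not depend on $m$ or $\lambda$. If a reached tile has $Y(Q')\le\delta_0$, the induction hypothesis shows that its neighbors are thin, so they are reached too.

Choose $\lambda$ so that $100m^2C_3(2/3)^\lambda\le\delta_0/4$. The tiles outside $\mathcal B$ are connected, so all of them are reached. By the induction hypothesis, together they contribute at most $Y(Q)/2$ to $\kappa_{10}(Q)$.

It remains to bound the contribution of $\mathcal B$. We have $\ct(\mathcal B)\le C_4(\ell/m)^{2/3}$, and there are two cases.
\begin{enumerate}
\item If $C_4m^{-2/3}\le Y(Q)/2$, this bound is already enough.
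\item Otherwise $C_3Y(Q)<2C_3C_4m^{-2/3}\le\delta_0$ for large $m$. The propagation then continues through $\mathcal B$. By the induction hypothesis, its $O(1)$ tiles contribute $O(m^{-2/3})Y(Q)$. This is at most $Y(Q)/2$ for large $m$.
\end{enumerate}
None of the conditions on $m$ involves $\lambda$, so the choices are consistent. In both cases $\kappa_{10}(Q)\le Y(Q)$.
\end{IEEEproof}

\subsection{A common stress level}
Put $A_1=2\lambda/\theta$ and $X_*=A_1\log\bar F+C$, with $C$ large. Call $Q$ \emph{good} if it is thin and $X(Q)\ge X_*$. By Lemma~\ref{lem:cage}, a good square satisfies
\begin{equation}\label{eq:good}
\kappa_{10}(Q)\le e^{-\theta X(Q)/2}\le\delta_0/2 .
\end{equation}
Its double and its four quarters are therefore thin. For a large constant $C_5$, call $Q$ \emph{rich} if it is thin, meets $\Psi(\Omega)$, has $\ell(Q)\le2\ell_*$, and has $X(Q)\ge X_*+C_5$.

\begin{lemma}\label{lem:level}
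There is a number $U_0$ such that $U_Q=U_0+O(1)$ for every rich $Q$. Moreover, the first of $Q,2Q,4Q,\dots$ with side at least $\ell_*$ is thin and has $X\ge X(Q)-O(1)$.
\end{lemma}

\begin{IEEEproof}
Let $Q_j=2^jQ$, up to the square in the statement, and let $w_0$ be their center. Suppose $Q_0,\dots,Q_j$ are good. Apply Lemma~\ref{lem:thin} to each $Q_i$ with $\kappa=e^{-\theta X(Q_i)/2}$. By \eqref{eq:step}, consecutive values of $\kappa$ are comparable.

The harmonic function $\re(T_{Q_{i+1}}-T_{Q_i})$ is bounded on $3Q_i$. It is $O(\kappa^{1/2})$ outside a set of relative area $O(\kappa^{1/4})$. By the mean value property, it is $O(\kappa^{1/4})$ at $w_0$. Summing over $i$ gives
\[
|U_{Q_j}-U_Q|\lesssim1+\sum_{i<j}e^{-\theta X(Q_i)/8}.
\]
Since $K<3$, (Q1) also gives
\[
X(Q_j)\ge X(Q)+cj-O(1)-|U_{Q_j}-U_Q|,\qquad c=(3/K-1)\log2>0 .
\]
As long as the sum is at most $1$, we get $X(Q_j)\ge X(Q)+cj-C_6$, with $C_6$ independent of $C_5$. For large $C_5$, this keeps the next sum at most $1$. With \eqref{eq:step} and \eqref{eq:good}, it also shows that $Q_{j+1}$ is good. By induction, the last square is good and its median is $U_Q+O(1)$.

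Any two of these last squares meet $\Psi(\Omega)$ and have sides in $[\ell_*,2\ell_*]$. Their triples share a square of side $\ell_*$, which the two exceptional sets cannot cover. By Lemma~\ref{lem:thin}, their medians differ by $O(1)$.
\end{IEEEproof}

\subsection{Completing the proof}
Set $J=C\bar F^{A_1/(2\gamma)}$ with $C$ large, and call $x\in\Omega$ \emph{remote} if $d(x)\ge Jh(x)/4$.

Let $x$ be remote. Take the square $Q$ centered at $\Psi(x)$ with $\rho(Q)=c\,d(x)$, for a small constant $c$. Its side is less than $\ell_*$. By \eqref{eq:growth}, $h\lesssim J^{-\gamma}\rho(Q)$ on $\zeta(4Q)$, while $d\gtrsim\rho(Q)$ there. So $E$ misses $4Q$, and Lemma~\ref{lem:thin} gives $U=U_Q+O(1)$ on $Q$.

By (Q2), some point of $Q$ has $|\partial\zeta|\lesssim\rho(Q)/\ell(Q)$. Evaluating \eqref{eq:T} there gives $X(Q)\ge2\gamma\log J-O(1)$, so $Q$ is rich. Lemma~\ref{lem:level} and \eqref{eq:T} now give
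\begin{equation}\label{eq:final}
h(x)^2\approx\frac{e^{U_0}}{|\partial\zeta(\Psi(x))|}\qquad\text{for every remote }x .
\end{equation}

\emph{The remote region.} Assume $N\ge C\bar F^2J^3$ with $C$ large. By Lemma~\ref{lem:count}, at least $N/2$ cooperative robots in $\Omega$ have $d(p)>Jh(p)$. Their disjoint discs $B(p,h(p)/2)$ consist of remote points, and $h^{-2}$ has integral $\approx1$ on each. Changing variables and using \eqref{eq:final} and (Q2), we get
\[
N\lesssim\int_{\rm remote}h^{-2}\lesssim e^{-U_0}\int_{\Psi(\Omega)}|\partial\zeta|^3\lesssim e^{-U_0}.
\]
Consequently,
\begin{equation}\label{eq:remote}
\int_{\rm remote}h^2\lesssim e^{U_0}\int_{\Psi(\Omega)}|\partial\zeta|\lesssim\frac1N .
\end{equation}

\emph{The largest gap.} Take the square associated with any remote point, and double it until its side is at least $\ell_*$. The result contains $\Psi(\Omega)$. By Lemma~\ref{lem:level}, it is rich if the constant in $J$ is large enough.

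Given $x\in\Omega$, start from this square and repeatedly pass to a quarter containing $\Psi(x)$. Stop at the first rich square $Q$ whose chosen quarter is not rich. This must happen, because very small squares are not rich. That quarter is thin, so \eqref{eq:step} gives $X(Q)\le X_*+O(1)$. By (Q1), $\ell(Q)\lesssim\rho(Q)^{1/3}$. Therefore
\[
\rho(Q)^{8/3}\lesssim\frac{\rho(Q)^3}{\ell(Q)}=e^{X(Q)+U_Q}\lesssim\frac{\bar F^{A_1}}N .
\]
By \eqref{eq:point} and the Lipschitz property of $h$, we have $h(x)\lesssim\rho(Q)$. Thus
\[
h_{\max}:=\max_\Omega h\lesssim\big(\bar F^{A_1}/N\big)^{3/8}.
\]
This is the second assertion of Theorem~\ref{thm:main}, for any $A\ge A_1$.

\emph{The remaining region.} Every point of $\Omega$ that is not remote lies within $Jh_{\max}$ of one of $O(\bar F)$ marked points. The integral of $h^2$ over these points is therefore
\[
\lesssim\bar FJ^2h_{\max}^4\lesssim\bar F^{A_2}N^{-3/2},\qquad A_2=1+\frac{A_1}\gamma+\frac{3A_1}2 .
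\]
Take $A=2A_2$. For large $C$, the assumption $N\ge C\bar F^A$ implies the earlier lower bound on $N$, and it makes the last integral $O(1/N)$. Together with \eqref{eq:remote} and $\dist(\cdot,P_c)\le h$, this proves the first assertion. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{Lloyd} S.~P. Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{Cortes} J.~Cort\'es, S.~Mart\'inez, T.~Karatas, and F.~Bullo, ``Coverage control for mobile sensing networks,'' \emph{IEEE Trans. Robot. Autom.}, vol.~20, 2004.
\bibitem{LeBlanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos, and S.~Sundaram, ``Resilient asymptotic consensus in robust networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{Saulnier} K.~Saulnier, L.~Zhou, G.~Pappas, and V.~Kumar, ``Resilient consensus via Voronoi communication graphs,'' arXiv:2209.04381, 2022.
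\bibitem{Imprecise} ``Distributed area coverage control with imprecise robot localization,'' arXiv:2410.09561.
\bibitem{Antagonists} ``Discovering antagonists in networks of systems: Robot deployment,'' arXiv:2502.20125, 2025.
\bibitem{Zheng} R.~Zheng, M.~Pirani, and D.~Spinello, ``Game-theoretic area coverage control with cooperative-adversarial multi-agent systems,'' arXiv:2606.10201, 2026.
\bibitem{Gruber} P.~M. Gruber, ``Optimum quantization and its applications,'' \emph{Adv. Math.}, vol.~186, 2004.
\bibitem{Choksi} R.~Choksi and X.~Y. Lu, ``Bounds on the geometric complexity of optimal centroidal Voronoi tesselations in 3D,'' arXiv:1806.07591.
\bibitem{EJR} M.~Emelianenko, L.~Ju, and A.~Rand, ``Nondegeneracy and weak global convergence of the Lloyd algorithm in $\mathbb R^d$,'' \emph{SIAM J. Numer. Anal.}, vol.~46, 2008.
\bibitem{Sadeghi} A.~Sadeghi, A.~B. Asghar, and S.~L. Smith, ``Approximation algorithms for distributed multi-robot coverage in non-convex environments,'' in \emph{Workshop on the Algorithmic Foundations of Robotics}, 2020.
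\bibitem{DFG} Q.~Du, V.~Faber, and M.~Gunzburger, ``Centroidal Voronoi tessellations: Applications and algorithms,'' \emph{SIAM Rev.}, vol.~41, 1999.
\bibitem{Schwager} M.~Schwager, D.~Rus, and J.-J. Slotine, ``Decentralized, adaptive coverage control for networked robots,'' \emph{Int. J. Robot. Res.}, vol.~28, 2009.
\bibitem{AIM} K.~Astala, T.~Iwaniec, and G.~Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton Univ. Press, 2009.
\bibitem{Astala} K.~Astala, ``Area distortion of quasiconformal mappings,'' \emph{Acta Math.}, vol.~173, 1994.
\bibitem{Hamilton} D.~H. Hamilton, ``BMO and Teichm\"uller space,'' \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, vol.~14, 1989.
\bibitem{AIPS} K.~Astala, T.~Iwaniec, I.~Prause, and E.~Saksman, ``Bilipschitz and quasiconformal rotation, stretching and multifractal spectra,'' \emph{Publ. Math. IH\'ES}, vol.~121, 2015.
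\end{thebibliography}

\end{document}
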